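# Roughness penalties of every order are equivalent to sums of squared differences, for all designs in up to three dimensions

Claude

*Autonomous unpublished manuscript*

## SUMMARY

On the line, divided differences turn a roughness penalty into a sum of squared pseudo-residuals. We show that such differences exist for every design in up to three dimensions and every integer smoothness order $p\ge2$. The penalty, and also the residual form of the smoothing spline, agrees up to a constant factor with a sum of at most $4n$ squared differences of bounded order. Neither the factor nor the order depends on the sample size $n$, the design or the smoothing parameter. Hence, if the errors have four moments and take more than two values, a difference-based estimator of residual variance matches the mean squared error of the corresponding spline-based one, up to a constant, at every regression function. The same representation holds for inverse Matérn covariance matrices, of any smoothness in one or two dimensions and of half-integer smoothness in three. The constants are not evaluated.

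*Some key words:* Divided differences; Matérn covariance; Multidimensional design; Nonparametric regression; Residual variance; Thin plate spline; Whitney extension problem.

## 1. INTRODUCTION

Let $y_i=r(x_i)+\varepsilon_i$ be observed at fixed points $x_1,\ldots,x_n\in\mathbb R^d$, with independent, identically distributed errors of mean zero and variance $\sigma^2$. One may estimate $\sigma^2$ from the residuals of a smoother (Buckley, Eagleson & Silverman, 1988), or from differences involving a few observations each (Gasser, Sroka & Jennen-Steinmetz, 1986; Hall, Kay & Titterington, 1990).

Seifert, Gasser & Wolf (1993) asked which differences suit a given finite design. Their minimax theorem for $d=1$ rests on replacing the smoothness condition $\int (r^{(p)})^2\le c\sigma^2$ by a condition on divided differences. For $d>1$ they left the choice of configurations open. Lattices have been treated by Hall, Kay & Titterington (1991) and Munk et al. (2005). For scattered points there is a prior question: does the smoothness condition have a version in differences at all?

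In analysis this is a form of Whitney's extension problem, in which one minimizes $\int|\nabla^pF|^q$ over the interpolants $F$ of given data. For $q>d$, Fefferman, Israel & Luli (2014) estimated the minimum by $O(n)$ linear functionals, which may involve long sums of the data. They asked whether the long sums can be avoided, and pointed to the range $q\le d$ as a further problem. Shvartsman (2014) obtained functionals of six points for $p=d=2$ and $q>2$. The statistical case $q=2$ lies in the excluded range as soon as $d\ge2$. A recent preprint (arXiv:2612.16956) takes up second derivatives in the plane, and we claim no novelty for the penalty with $p=d=2$. In spatial statistics, guarantees for sparse approximation of inverse covariance matrices in several dimensions assume a grid (Stein, Chen & Anitescu, 2012), or depend on the homogeneity of the design and let the configurations grow with $n$ (Schäfer, Katzfuss & Owhadi, 2021).

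We answer the question for $q=2$, $d\le3$ and all orders $p\ge2$, with arbitrary weights on the observations. In § 2 the result is stated and applied to residual variance. The differences are constructed in § 3. In § 4 we treat Matérn covariances, including fractional smoothness, and say what remains open.

## 2. DIFFERENCE-BASED ESTIMATORS

### 2·1. *Finite sample characteristics*

We identify a quadratic form with its matrix, and write $A\le A_1$ if $A_1-A$ is nonnegative definite.

*Definition* 1. A difference of order $m$ is a linear function of $y\in\mathbb R^n$ with at most $m+1$ nonzero coefficients. An estimator $y'D'Dy$ with $\operatorname{tr}(D'D)=1$ is difference-based of order $m$ if every row of $D$ is such a difference.

Suppose that $E\varepsilon_i^3=\gamma\sigma^3$ and $E\varepsilon_i^4=(\kappa+3)\sigma^4<\infty$. Assume $\kappa+2>\gamma^2$, which excludes only two-point distributions. For $A\ge0$ with trace one,
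$$\operatorname{MSE}(y'Ay)=(r'Ar)^2+2\sigma^4\sum_{i\ne j}a_{ij}^2+\sum_i\operatorname{var}\{a_{ii}\varepsilon_i^2+2(Ar)_i\varepsilon_i\}.$$
The $i$th variance lies between $(\kappa+2-\gamma^2)\sigma^4a_{ii}^2$ and $2(\kappa+2)\sigma^4a_{ii}^2+8\sigma^2(Ar)_i^2$. Also $r'A^2r\le(\operatorname{tr}A^2)^{1/2}r'Ar$. With $\Lambda(A,r)=\sigma^4\operatorname{tr}A^2+(r'Ar)^2$ we obtain
$$\min(1,\kappa+2-\gamma^2)\,\Lambda(A,r)\le\operatorname{MSE}(y'Ay)\le(2\kappa+10)\,\Lambda(A,r).\tag{1}$$

### 2·2. *A difference version of the roughness penalty*

For weights $w_i>0$ let
$$B(y)=\min_F\Big[\sum_iw_i\{y_i-F(x_i)\}^2+\int_{\mathbb R^d}|\nabla^pF|^2\Big].$$
The minimizer is the thin plate smoothing spline of order $p$. For distinct design points, let $\Omega(y)$ be the least value of $\int|\nabla^pF|^2$ among interpolants of $y$. It is the limit of $B(y)$ as all weights tend to infinity.

**THEOREM 1.** *Let $d\le3$ and let $p\ge2$ be an integer. There are constants $m$ and $C$, depending only on $p$ and $d$, with the following property. For every design and all positive weights there is a matrix $D$ with at most $4n$ rows, each a difference of order $m$, such that*
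$$D'D\le B\le C\,D'D.$$
*For distinct design points the same holds with $\Omega$ in place of $B$.*

The proof is given in § 3. Since $D'D\le B$, every row annihilates the polynomials of degree less than $p$.

The configurations cannot always consist of nearest neighbours. Take $p=d=2$ and many closely spaced points on each of two parallel segments. Data that are affine on each segment, with different slopes, have positive penalty. Yet every difference that stays within one segment and annihilates affine functions vanishes on these data.

### 2·3. *Comparison with spline-based estimators*

Let all weights equal $w$, and let $Sy$ be the fitted values of the spline, so that $B=w(I-S)$. If $S\ne I$, put $A_S=(I-S)/\operatorname{tr}(I-S)$.

**THEOREM 2.** *Let $d$, $p$ and $m$ be as in Theorem 1 and the errors as in § 2·1. There is a constant $C_1=C_1(p,d,\gamma,\kappa)$ for which the following holds on every design with $S\ne I$.*

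(i) *For each $w$ there is a difference-based estimator $\hat\sigma^2$ of order $m$, with at most $4n$ pseudo-residuals, such that for all $r$ and $\sigma$*
$$C_1^{-1}\operatorname{MSE}(y'A_Sy)\le\operatorname{MSE}(\hat\sigma^2)\le C_1\operatorname{MSE}(y'A_Sy).$$

(ii) *Let the design points be distinct and $c>0$. For a suitable $w$, the maximal mean squared error of $\hat\sigma^2$ over $\int|\nabla^pr|^2\le c\sigma^2$ is at most $C_1$ times that of any estimator $y'Ay$ with $A\ge0$ and $\operatorname{tr}A=1$.*

*Proof.* Scale the matrix $D'D$ of Theorem 1 to have trace one. It then lies between $C^{-1}A_S$ and $CA_S$. Since $0\le A\le CA_1$ implies $\Lambda(A,r)\le C^2\Lambda(A_1,r)$, part (i) follows from (1).

For (ii) we work in an eigenbasis of $\Omega$, as did Buckley et al. (1988), with eigenvalues $\omega_i$. Take $A$ whose maximal risk is within a factor two of the infimum. Let $T=\operatorname{tr}A^2$ and let $b$ be the least number with $A\le b\Omega$. Then $\sup_r\Lambda(A,r)=\sigma^4(T+c^2b^2)$.

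Choose $w=T/b$. The eigenvalues of $I-S$ are $b\omega_i/(T+b\omega_i)$, and $a_{ii}\le b\omega_i$. Hence
$$\operatorname{tr}(I-S)\ge\frac1{2T}\sum_i\min(a_{ii},T)\ge\frac1{2T}\sum_i\Big(a_{ii}-\frac{a_{ii}^2}{4T}\Big)\ge\frac3{8T}.$$
It follows that $\operatorname{tr}A_S^2\le8T/3$ and $A_S\le(8b/3)\Omega$. Now apply (1) and (i). □

## 3. CONSTRUCTION OF THE DIFFERENCES

The proof is an induction on the number of polynomials that the design fails to determine in a cube. This type of induction is due to Fefferman (2005). A numerical induction index and a translation invariant complement were used by Carruth et al. (2020). The minimal cubes of § 3·4 play the part of the keystone cubes of Israel (2013) and Fefferman et al. (2014).

In those papers the derivatives of order $p-1$ are continuous. Here they may be unbounded. We therefore keep them as unknown potentials on an electrical network, and remove them by Lemma 1 below. The notation of this section is independent of that for the random errors.

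### 3·1. *Elimination of variables*

Let $\mathcal C_k$ be the set of finite sums of squares of linear functions, each involving at most $k$ coordinates of $y$. It is a finite sum of closed cones of nonnegative forms, and so a closed convex cone.

Call a form $N$ *sparse* if $\Gamma\le N\le C\Gamma$ for some $\Gamma\in\mathcal C_k$, with $k$ and $C$ independent of $n$, the design and the weights. A sum of forms that are sparse with common constants is sparse. If not all $a_j$ vanish, Lagrange's identity gives
$$\min_t\sum_j(a_jt-b_j)^2=\sum_{j<l}(a_jb_l-a_lb_j)^2\Big/\sum_ja_j^2.\tag{2}$$
Thus minimizing over one real variable at most doubles the number of coordinates in a term. The next lemma allows arbitrarily many variables, provided that they are coupled by scalar conductances.

**LEMMA 1.** *Let $a,b$ range over finitely many nodes and let $c_{ab}\ge0$. For finitely many $j$, let $a(j)$ be a node, $u_j$ a row vector of length $\ell$, and $b_j(y)$ a linear function of at most $k$ coordinates. Put*
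$$N(y)=\min_{g_a\in\mathbb R^\ell}\Big\{\sum_{a,b}c_{ab}|g_a-g_b|^2+\sum_j|u_jg_{a(j)}-b_j(y)|^2\Big\}.$$
*Then $N\le\Gamma\le C_\ell N$ for some $\Gamma\in\mathcal C_{2^\ell k}$, where $C_\ell$ depends only on $\ell$.*

*Proof.* We remove one dimension at a time by passing to pairs, as in the selection arguments of Brudnyi & Shvartsman (2001). The direction removed is random. To make the reciprocal squared pivot integrable we prove the statement over the quaternions $\mathbb H$. Thus $g_a$ and $u_j$ have entries in $\mathbb H$, and $b_j$ is a real-linear map into $\mathbb H$. The real case follows, since for real $u_j$ and $b_j$ one may replace each $g_a$ by its real part.

The case $\ell=0$ is trivial. For $\ell\ge1$, set aside the terms with $u_j=0$, which already belong to $\mathcal C_k$. For the others,
$$|u_jg-b_j|^2=\min\{|u_j|^2|g-h_j|^2:\ u_jh_j=b_j\}.$$
Regard $h_j$ as the potential at a new node. Eliminate the old nodes one by one with the star–mesh identity
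$$\min_g\sum_ic_i|g-h_i|^2=\sum_{i<l}c_ic_l|h_i-h_l|^2\Big/\sum_ic_i.$$
After scaling the constraints so that $|u_j|=1$, we have, with new conductances,
$$N(y)=\min\Big\{\sum_{j,l}c_{jl}|h_j-h_l|^2:\ u_jh_j=b_j(y)\text{ for all }j\Big\}.$$

Let $U=(e,E)$ be a Haar distributed unitary quaternion matrix with first column $e$. Write $h_j=et_j+Ev_j$ with $t_j\in\mathbb H$ and $v_j\in\mathbb H^{\ell-1}$. Almost surely the constraints read
$$t_j=\beta_j-\theta_jv_j,\qquad\beta_j=(u_je)^{-1}b_j,\qquad\theta_j=(u_je)^{-1}u_jE.$$
Here $1+|\theta_j|^2=|u_je|^{-2}$. For $\ell\ge2$ the variable $|u_je|^2$ has the beta distribution with parameters $2$ and $2\ell-2$. Therefore $1+|\theta_j|^2$ has mean $2\ell-1$, as it also does for $\ell=1$.

Put $s_{jl}=\beta_j-\beta_l-(\theta_j-\theta_l)v_j$ and $T_{jl}=(1+|\theta_l|^2)|v_j-v_l|^2+|s_{jl}|^2$. Since $t_j-t_l=s_{jl}-\theta_l(v_j-v_l)$,
$$\tfrac12|h_j-h_l|^2\le T_{jl}\le2(1+|\theta_l|^2)|h_j-h_l|^2.$$
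Let $N_U(y)=\min_v\sum c_{jl}T_{jl}$. The left inequality gives $N\le2N_U$. The right one, applied to a minimizer $h$ for $N(y)$, shows that the mean of $N_U$ is at most $2(2\ell-1)N$.

Now $N_U$ has the form in the lemma, with $\ell-1$ and $2k$ in place of $\ell$ and $k$. By induction $N_U\le\Gamma_U\le C_{\ell-1}N_U$ with $\Gamma_U\in\mathcal C_{2^\ell k}$. Choosing $\Gamma_U$ of least Frobenius norm makes it measurable in $U$. Take $\Gamma$ to be twice its mean. □

### 3·2. *The problem on a cube*

Let $d\le3$, $p\ge2$, and let $\mu$ have a density proportional to $|t-t_0|^\lambda$, where $t$ is the last coordinate of $x$ and $|\lambda|<1$. Theorem 1 needs only $\lambda=0$; other values are used in § 4·1. Constants, including those in $\lesssim$, $\asymp$ and the word sparse, depend only on $p$, $d$ and $\lambda$.

Cubes are closed with sides parallel to the axes, and $\delta_Q$ is the side of $Q$. Distances are taken in the maximum norm. Write $\langle f\rangle_{q,Q}=\{\mu(Q)^{-1}\int_Q|f|^qd\mu\}^{1/q}$. Put $d_*=d+\max(\lambda,0)<4$, and fix $q$ and $\tau$ with
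$$\max(1,1+\lambda,d_*/2)<q<2,\qquad0<\tau<\min(1,2-d_*/q).$$
For $R\subset Q$ we have $\mu(R)/\mu(Q)\gtrsim(\delta_R/\delta_Q)^{d_*}$. The density is an $A_q$ weight. Hence the Lebesgue mean of $|f|$ over $Q$ is $\lesssim\langle f\rangle_{q,Q}$, and the Hardy–Littlewood maximal operator is bounded on $L^q(\mu)$ and $L^2(\mu)$ (Muckenhoupt, 1972).

Let $\mathcal P_j$ be the polynomials of degree at most $j$, and $\mathcal P=\mathcal P_{p-1}$. Let $T_z^jG$ be the Taylor polynomial of degree $j$ at $z$, and $\partial_\beta=\partial^\beta/\beta!$. Functions on $Q$ are taken to have weak derivatives up to order $p$ in $L^2(Q,\mu)$. Call $Q$ *normalized* if $Q=[0,1]^d$ and $\mu(Q)=1$.

**LEMMA 2.** *For normalized $Q$ and every $G$ there is $P\in\mathcal P$ with*
$$\|G-P\|_{C^{p-2,\tau}}+\langle\nabla^{p-1}(G-P)\rangle_{1,Q}\lesssim\langle\nabla^pG\rangle_{q,Q}.\tag{3}$$
*Moreover,*
$$\|G\|_{C^{p-2,\tau}}+\langle\nabla^{p-1}G\rangle_{4,Q}\lesssim\langle\nabla^pG\rangle_{2,Q}+\langle G\rangle_{2,Q}.\tag{4}$$

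*Proof.* The argument is standard. Choose $P$ so that all derivatives of $G-P$ of order less than $p$ have Lebesgue mean zero. Let $f=|\nabla^pG|$, scaled so that $\langle f\rangle_{q,Q}=1$. On a subcube of side $\delta$ the Lebesgue mean of $f$ is $\lesssim\delta^{-d_*/q}\le\delta^{\tau-2}$.

Sum Poincaré's inequality along a chain of nested cubes with doubling sides. This bounds the Lebesgue mean of $|\nabla^{p-1}(G-P)|$ on the subcube by $C\delta^{\tau-1}$, and Morrey's lemma gives the Hölder bound. With $f^*$ the maximal function of $f$, the same chain gives almost everywhere
$$|\nabla^{p-1}(G-P)|\lesssim\sum_{l\ge0}2^{-l}\min(f^*,4^l)\lesssim\min\{f^*,(f^*)^{1/2}\}.$$
The maximal theorem now gives (3) and $\langle\nabla^{p-1}(G-P)\rangle_{4,Q}\lesssim\langle f\rangle_{2,Q}$. Finally, $\langle P\rangle_{2,Q}$ controls the coefficients of $P$, which gives (4). □

For any cube define
$$|F|_Q^2=\delta_Q^{-2p}\int_QF^2d\mu,\qquad E_Q(F;y)=\int_Q|\nabla^pF|^2d\mu+\sum_{x_i\in Q}w_i\{y_i-F(x_i)\}^2,$$
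$$M_Q(y)=\min_F\{E_Q(F;y)+|F|_Q^2\}.$$
Any cube can be normalized by rescaling. This changes the weights and multiplies all three forms by a common factor.

A polynomial inserted in $M_Q$ stands for its vector of values at the design points. For $P\in\mathcal P$,
$$M_Q(y-P)=\min_F\{E_Q(F;y)+|F-P|_Q^2\},\qquad M_Q(P)\le|P|_Q^2.\tag{5}$$
Put $\nu_j(Q)=\mu(Q)\delta_Q^{2(j-p)}$. For $z$ at distance $O(\delta_Q)$ from $Q$,
$$|P|_Q^2\asymp\sum_\beta\nu_{|\beta|}(Q)\{\partial_\beta P(z)\}^2.$$
Since $2\tau<4-d_*$,
$$\nu_j(Q)\lesssim(\delta_R/\delta_Q)^{2\tau}\nu_j(R)\qquad(R\subset Q,\ j\le p-2).\tag{6}$$

**PROPOSITION 1.** *The form $M_Q$ is sparse for every cube $Q$.*

The proof ends in § 3·5. We first show how to patch subcubes together.

Let $\rho$ be a function on $Q$ with Lipschitz constant one and $0<\rho\le20\delta_Q$. Choose a maximal set of points $o_a\in Q$ whose balls of radii $\rho(o_a)/200$ are disjoint, and put $\delta_a=\rho(o_a)/20$. The balls of radii $\delta_a/4$ cover $Q$. Let $Q_a\subset Q$ be a cube of side $\delta_a$ that contains all points of $Q$ within $\delta_a/2$ of $o_a$.

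Write $a\sim b$ if $Q_a$ meets $Q_b$, including $a=b$. Each cube has boundedly many neighbours, all of comparable side. There is a smooth nonnegative partition of unity $\chi_a$ on $Q$, with $\chi_a$ supported in $Q_a$ and $|\nabla^j\chi_a|\lesssim\delta_a^{-j}$. We call the $Q_a$ the *cover for $\rho$*, and abbreviate the subscript $Q_a$ to $a$.

**LEMMA 3.** *For arbitrary $P_a\in\mathcal P$,*
$$M_Q(y)\lesssim\sum_a\Big\{M_a(y-P_a)+\delta_Q^{-2p}\int_{Q_a}P_a^2d\mu\Big\}+\sum_{a\sim b}|P_a-P_b|_b^2.\tag{7}$$
*If, for a constant $t\le1$, all subcubes of side $t\delta_Q$ have sparse forms, then $M_Q$ is sparse.*

*Proof.* Let $F_a$ attain the minimum in (5) for $M_a(y-P_a)$, and put $F=\sum\chi_aF_a$. On $Q_a$ we have $F-P_a=\sum_{b\sim a}\chi_b(F_b-P_a)$. By Leibniz's rule and (4),
$$\int_{Q_a}|\nabla^pF|^2d\mu\lesssim\sum_{b\sim a}\Big(\int_{Q_b}|\nabla^pF_b|^2d\mu+|F_b-P_b|_b^2+|P_b-P_a|_b^2\Big).$$
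The data term and $\int F^2d\mu$ are bounded by convexity. This proves (7).

For the last statement take $\rho=20t\delta_Q$ and $P_a=0$, so that $M_Q\lesssim\sum M_a$. Restricting a minimizer on $Q$ to the $Q_a$ gives $\sum M_a\lesssim t^{-2p}M_Q$. □

### 3·3. *Polynomials that the design does not determine*

For $0\le j\le p-2$, let $k_j(Q,\epsilon)$ be the largest dimension of a subspace of $\mathcal P_j$ on which $M_Q(P)\le\epsilon^2|P|_Q^2$.

Let $Q$ be normalized and let $R\subset Q$ have centre $z$. Suppose that $P\in\mathcal P_j$ and $E_Q(\phi;0)+|\phi-P|_Q^2\le\eta^2$. By (4) applied to $\phi-P$, we have $|\phi-T_z^j\phi|\lesssim\eta\delta_R^{j+\tau}$ on $R$. Using $\phi$ in (5), and then (6), we get
$$M_R(T_z^j\phi)\lesssim\eta^2\{1+\delta_R^{2\tau}\nu_j(R)\}\lesssim\eta^2\delta_R^{2\tau}\nu_j(R).\tag{8}$$

**LEMMA 4.** *There are constants $\epsilon_0>0$ and $C_0\ge1$ with the following properties.*

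(i) *If $\epsilon\le\epsilon_0$ and $R\subset Q$, then $k_j\{R,C_0\epsilon(\delta_R/\delta_Q)^\tau\}\ge k_j(Q,\epsilon)$.*

(ii) *If $k_0(Q,\epsilon_0)=1$, then $M_Q$ is sparse.*

*Proof.* Normalize $Q$. Let $P$ lie in a subspace realizing $k_j(Q,\epsilon)$, and let $\phi$ be the minimizer in (5) with $y=0$. It is linear in $P$. By (4), $|T_z^j\phi-P|_Q\le|P|_Q/2$ if $\epsilon_0$ is small. So the map $P\mapsto T_z^j\phi$ is injective, and $|T_z^j\phi|_R^2\gtrsim\nu_j(R)|P|_Q^2$. Now (8), with $\eta=\epsilon|P|_Q$, gives (i).

In (ii) take $P=1$. For small $\epsilon_0$ we have $\phi\ge\frac12$ on $Q$, so the total weight in $Q$ is bounded. By (4), $\sum_{x_i\in Q}w_iy_i^2\lesssim M_Q(y)$. The reverse inequality follows by taking $F=0$. □

Order the monomials by degree, and lexicographically within a degree.

**LEMMA 5.** *Given positive numbers $\eta_1,\eta_2,\ldots$, there are $\epsilon_1\in(0,\epsilon_0/C_0]$ and $K_1$ with the following property. Let $Q$ be normalized, and suppose that*
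$$k_j(Q,\epsilon_1)=k_j(Q,\epsilon_0)=k_j\qquad(0\le j\le p-2).\tag{9}$$
*Then there are an integer $K\le K_1$, a set $\mathcal A$ of multi-indices of length at most $p-2$, and polynomials $q_\alpha$ for $\alpha\in\mathcal A$, such that:*

(i) *exactly $k_j$ members of $\mathcal A$ have length at most $j$;*

(ii) *if $\alpha\in\mathcal A$, $|\alpha|<p-2$ and $|e|=1$, then $\alpha+e\in\mathcal A$;*

(iii) *$q_\alpha$ has leading term $x^\alpha$, its coefficients are bounded by $K$, and $M_Q(q_\alpha)\le\eta_K^2$.*

*Proof.* First, $M_Q(x^eP)\lesssim M_Q(P)$ for $P\in\mathcal P_{p-2}$ and $|e|=1$. To see this, multiply the minimizer $\phi$ in (5) by $x^e$, and use $\nabla^p(x^e\phi)=\nabla^p\{x^e(\phi-P)\}$ together with (4).

If the lemma fails, there is a sequence of counterexamples with $\epsilon_1\to0$ and $K_1\to\infty$. Along a subsequence the $k_j$ are constant, and the forms $M_Q$ and $|\cdot|_Q^2$ converge on $\mathcal P$. The limit of the latter is positive definite. Let $Z$ be the null space of the limit of $M_Q$.

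By (9), exactly $k_j$ eigenvalues of $M_Q$ relative to $|\cdot|_Q^2$ on $\mathcal P_j$ tend to zero, and the others exceed $\epsilon_0^2$. So $\dim(Z\cap\mathcal P_j)=k_j$. Also $x^e(Z\cap\mathcal P_{p-2})\subset Z$.

Let $\mathcal A$ consist of the leading exponents of the nonzero members of $Z\cap\mathcal P_{p-2}$, and choose $q_\alpha\in Z$ with leading term $x^\alpha$. Then (i)–(iii) hold with one fixed $K$ for all late members of the subsequence. This is a contradiction. □

We prove Proposition 1 by downward induction on the bounded integer
$$\Phi(Q)=\sum_{j=0}^{p-2}k_j(Q,\epsilon_0).$$
Its largest possible value is covered by Lemma 4(ii). Let $k$ be a smaller value, assume the proposition whenever $\Phi>k$, and let $\Phi(Q)=k$.

Choose $t$ with $C_0\epsilon_0t^\tau\le\epsilon_1$. By Lemma 4(i), a subcube of side $t\delta_Q$ either has $\Phi>k$, or has $\Phi=k$ and satisfies (9). By Lemma 3 it is enough to treat subcubes of the second kind. So from now on $Q$ is normalized, $\Phi(Q)=k$, and the conclusion of Lemma 5 holds.

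Constants may now depend on $K$. We shall require $\eta=\eta_K\le1$ to be small in terms of $K$, $p$, $d$ and $\lambda$ only. These requirements fix the sequence $\eta_K$, and Lemma 5 then fixes $\epsilon_1$ and $K_1$.

Let $\mathcal A^+=\{\alpha+e:\alpha\in\mathcal A,\ |\alpha|=p-2,\ |e|=1\}$. Let $V\subset\mathcal P$ be spanned by the monomials with exponents outside $\mathcal A\cup\mathcal A^+$. By Lemma 5(ii), $V$ is invariant under differentiation and hence under translation. So, for any fixed $z$,
$$V=\{P\in\mathcal P:\ \partial_\alpha P(z)=0\text{ for all }\alpha\in\mathcal A\cup\mathcal A^+\}.$$
Write $V=V_0\oplus V_1$, where $V_0=V\cap\mathcal P_{p-2}$ and $V_1$ is homogeneous of degree $p-1$. On $V_1$ we use the Euclidean norm of the coefficients.

Choose $\phi_\alpha$ with $E_Q(\phi_\alpha;0)+|\phi_\alpha-q_\alpha|_Q^2\le\eta^2$. For $z\in Q$ the matrix $\{\partial_\beta q_\alpha(z)\}_{\alpha,\beta\in\mathcal A}$ is bounded and triangular with unit diagonal. By (4), the matrix $\{\partial_\beta\phi_\alpha(z)\}$ differs from it by $O(\eta)$, and so has a bounded inverse for small $\eta$. We obtain linear combinations $\phi_\alpha^z$ of the $\phi_\beta$, with bounded coefficients, such that
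$$\partial_\beta\phi_\alpha^z(z)=1_{\{\alpha=\beta\}}\qquad(\alpha,\beta\in\mathcal A).\tag{10}$$
Let $q_\alpha^z$ be the combination of the $q_\beta$ that satisfies the same equations. It has leading term $x^\alpha$, and
$$E_Q(\phi_\alpha^z;0)+|\phi_\alpha^z-q_\alpha^z|_Q^2\lesssim\eta^2.\tag{11}$$

### 3·4. *Tight cubes*

Call $R\subset Q$ *tight* if $\Phi(R)\le k$. By (9) and Lemma 4(i), every subcube has $k_j(R,\epsilon_0)\ge k_j$. A tight cube therefore has $k_j(R,\epsilon_0)=k_j$ for all $j$.

**LEMMA 6.** *If $R$ is tight with centre $z$, then*
$$M_R(v)\gtrsim|v|_R^2\quad(v\in V_0),\qquad|\partial_\beta\phi_\alpha^z(z)|\lesssim\delta_R^{|\alpha|-|\beta|}\quad(\alpha\in\mathcal A,\ |\beta|<|\alpha|).$$

*Proof.* Put $\psi_\alpha=\nu_{|\alpha|}(R)^{-1/2}T_z^{|\alpha|}\phi_\alpha^z$. By (8) and (11), $M_R(\psi_\alpha)\lesssim\eta^2$. The part of $\psi_\alpha$ that is homogeneous of degree $|\alpha|$ in $x-z$ has bounded norm $|\cdot|_R$. By (10), the remainder $v_\alpha$ lies in $V\cap\mathcal P_{|\alpha|-1}$. By (5) and the triangle inequality, $M_R(v_\alpha)\lesssim1$.

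We use induction on $j=0,\ldots,p-2$, with $\mathcal P_{-1}=\{0\}$. Suppose the first inequality holds on $V\cap\mathcal P_{j-1}$. Then $|v_\alpha|_R\lesssim1$ for $|\alpha|\le j$. This is the second inequality for these $\alpha$, and it gives $|\psi_\alpha|_R\lesssim1$.

Take $v\in V\cap\mathcal P_j$ with $|v|_R=1$, and consider $P=cv+\sum_{|\alpha|\le j}c_\alpha\psi_\alpha$. By (10), $c_\alpha=\nu_{|\alpha|}(R)^{1/2}\partial_\alpha P(z)$. So $|c_\alpha|\lesssim|P|_R$, and then also $|c|\lesssim|P|_R$. These polynomials thus form a subspace of $\mathcal P_j$ of dimension $k_j+1$, on which
$$M_R(P)\lesssim\{M_R(v)+\eta^2\}|P|_R^2.$$
As $k_j(R,\epsilon_0)=k_j$, we must have $M_R(v)+\eta^2\gtrsim\epsilon_0^2$. For small $\eta$ this gives $M_R(v)\gtrsim1$. □

The cube $Q$ is tight. Very small cubes are not, because $M_R(P)\lesssim|P|_R^2\sum w_i/\nu_0(R)$ and $\nu_0(R)\gtrsim\delta_R^{-2\tau}$. Call a tight cube *minimal* if it meets no tight cube of less than half its side. Let $\mathcal K$ be a maximal family of pairwise disjoint minimal cubes; it is finite. Put
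$$\rho(x)=\min_{R\in\mathcal K}\{\delta_R+\operatorname{dist}(x,R)\}.$$

Starting from any tight cube $R$, pass repeatedly to an intersecting tight cube of less than half the side. The process ends at a minimal cube. This meets a member of $\mathcal K$, whose side is at most $2\delta_R$ by its own minimality. Hence $\rho\le4\delta_R$ on $R$.

Let $Q_a$ be the cover for $\rho$. Since $\rho(o_a)=20\delta_a$, no $Q_a$ is tight. Hence $M_a$ is sparse by the induction hypothesis. For $R\in\mathcal K$, no subcube of side $\delta_R/4$ is tight, so $M_R$ is sparse by Lemma 3.

Let $R_a\in\mathcal K$ attain the minimum in $\rho(o_a)$, and let $z_a$ be its centre. There is a cube $Q_a^*\subset Q$ of side $\asymp\delta_a$ that contains $Q_b$ and $R_b$ for all $b\sim a$. Put $\theta_a=\nu_{p-2}(Q_a)/\nu_{p-2}(R_a)$, so that
$$\theta_a\nu_j(R_a)=(\delta_{R_a}/\delta_a)^{2(j-p+2)}\nu_j(Q_a).\tag{12}$$
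By (6), $\theta_a\lesssim(\delta_{R_a}/\delta_a)^{2\tau}$. If $R_a=R$, then $\delta_a\ge\delta_R/20$ and $Q_a$ is within $20\delta_a$ of $R$. Each dyadic range of $\delta_a$ contains boundedly many such $a$. Hence
$$\sum_{a:R_a=R}\theta_a\lesssim1\qquad(R\in\mathcal K).\tag{13}$$

The information in $R_a$ is carried to the scale of $Q_a$ by the form
$$L_a(y)=\min_{v\in\mathcal P_{p-2}}\{\theta_aM_{R_a}(y-v)+|v|_a^2\},$$
which is sparse by (2).

**LEMMA 7.** *We have $L_a(P)\lesssim|P|_a^2$ for $P\in\mathcal P$, and $L_a(P)\gtrsim|P|_a^2$ for $P\in V_0$.*

*Proof.* Write $R=R_a$ and $z=z_a$. For the upper bound take $v=T_z^{p-2}P$, and use (5) and (12) with $j=p-1$.

For the lower bound let $\pi_\alpha=T_z^{p-2}\phi_\alpha^z$. Its Taylor coefficients at $z$ are bounded, and those of order less than $|\alpha|$ obey Lemma 6. So $|\pi_\alpha|_a^2\lesssim\nu_{|\alpha|}(Q_a)$. By (8) with $j=p-2$,
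$$\theta_aM_R(\pi_\alpha)\lesssim\nu_{p-2}(Q_a)\le\nu_{|\alpha|}(Q_a).$$

Given $v\in\mathcal P_{p-2}$, put $v_1=\sum_{\alpha\in\mathcal A}\partial_\alpha v(z)\pi_\alpha$ and $v_0=v-v_1\in V_0$. The two bounds show that $|v_0|_a^2+\theta_aM_R(v_1)\lesssim|v|_a^2$. For $P\in V_0$, relation (12) and Lemma 6 give
$$|P-v_0|_a^2\lesssim\theta_a|P-v_0|_R^2\lesssim\theta_aM_R(P-v_0)\lesssim\theta_aM_R(P-v)+|v|_a^2.$$
Add the bound on $|v_0|_a^2$ and minimize over $v$. □

### 3·5. *Reduction to a network*

For $P\in V$ put
$$U_a(y,P)=M_a(y-P)+\int_{Q_a}P^2d\mu+\sum_{b\sim a}L_b(y-P).$$
With $g_a$ the component of $P_a$ in $V_1$, define
$$N(y)=\min_{P_a\in V}\Big\{\sum_aU_a(y,P_a)+\sum_{a\sim b}\nu_{p-1}(Q_b)|g_a-g_b|^2\Big\}.$$

The form $N$ is sparse. Indeed, replace each $M_a$ and $L_b$ by an equivalent sum of squared differences. The component of $P_a$ in $V_0$ occurs only in $U_a$, and is removed by $\dim V_0$ applications of (2) at that node. What remains has the form of Lemma 1, with $\ell=\dim V_1$. The next lemma therefore completes the induction and proves Proposition 1.

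**LEMMA 8.** *We have $M_Q\asymp N$.*

*Proof that $M_Q\lesssim N$.* For $a\sim b$ write $P_a-P_b=\tilde g+v$, where $\tilde g(x)=(g_a-g_b)(x-o_b)$. Translation invariance gives $v\in V_0$, and $|\tilde g|_b^2\asymp\nu_{p-1}(Q_b)|g_a-g_b|^2$. By Lemma 7,
$$|v|_b^2\lesssim L_b(v)\lesssim L_b(y-P_a)+L_b(y-P_b)+|\tilde g|_b^2.$$
Now apply (7).

*Proof that $N\lesssim M_Q$.* Let $E_Q(F;y)+|F|_Q^2\le1$. By homogeneity it suffices to find $P_a\in V$ for which the expression defining $N$ is bounded. We obtain $P_a$ by subtracting multiples of the $\phi_\alpha$ from $F$ near $Q_a$.

*Step 1: local sizes.* Put
$$f=|\nabla^pF|+\sum_{\alpha\in\mathcal A}|\nabla^p\phi_\alpha|,\qquad u=1+|\nabla^{p-1}F|+\sum_{\alpha\in\mathcal A}|\nabla^{p-1}\phi_\alpha|,$$
$$f_a=\langle f\rangle_{q,Q_a^*},\qquad u_a=\langle u\rangle_{2,Q_a^*},\qquad\xi_a=f_a+u_a^2,\qquad\zeta_a=\mu(Q_a)\xi_a^2.$$
By (4), $\langle f\rangle_{2,Q}+\langle u\rangle_{4,Q}\lesssim1$. Apply the maximal theorem for the doubling measure $\mu$ to $f^q\in L^{2/q}$ and $u^2\in L^2$. Since the $Q_a$ have bounded overlap and $\mu(Q_a)\gtrsim\delta_a^4$, we obtain
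$$\sum_a\zeta_a\lesssim1,\qquad\delta_au_a\lesssim1.\tag{14}$$

Let $J(x)$ list the derivatives of order at most $p-2$ of $F$ and of all $\phi_\alpha$; it is bounded. Let $\bar J_a$ list the $\mu$-means over $Q_a$ of their derivatives of order $p-1$. By (3), rescaled to $Q_a^*$, the oscillation of $J$ on $Q_a^*$ is $\lesssim\delta_au_a+\delta_a^2f_a$. With (14), and (3) again, this gives for $b\sim a$
$$|\bar J_a|\lesssim u_a,\qquad u_a\operatorname{osc}_{Q_a^*}J\lesssim\delta_a\xi_a,\qquad|\bar J_a-\bar J_b|\lesssim\delta_a\xi_a.\tag{15}$$

*Step 2: the polynomials.* Fix $a$ and write $z=z_a$. Let
$$F_1=F-\sum_{\alpha\in\mathcal A}\partial_\alpha F(z)\phi_\alpha^z.$$
Let $\hat g$ be the homogeneous polynomial of degree $p-1$ for which $\nabla^{p-1}\hat g$ is the $\mu$-mean of $\nabla^{p-1}F_1$ over $Q_a$.

For each $\alpha\in\mathcal A^+$ fix a decomposition $\alpha=\alpha'+e$ with $\alpha'\in\mathcal A$, the same for all $a$. Put
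$$\omega_\alpha(x)=x^e\sum_{|\beta|=p-2}\partial_\beta\phi_{\alpha'}^z(z)\,x^\beta.$$
By (11) and (4), $\omega_\alpha$ is within $O(\eta)$ of a polynomial with bounded coefficients and leading term $x^\alpha$. For small $\eta$, the $\omega_\alpha$ and the monomials of $V_1$ therefore form a basis of the homogeneous polynomials of degree $p-1$, and the change of basis has a bounded inverse. Write
$$\hat g=g_a+\sum_{\alpha\in\mathcal A^+}h_\alpha\omega_\alpha,\qquad g_a\in V_1,\qquad|h_\alpha|\lesssim u_a.$$
Now set
$$F_2=F_1-\sum_{\alpha\in\mathcal A^+}h_\alpha(x-z)^e\phi_{\alpha'}^z,\qquad F^a=F_2-\sum_{\beta\in\mathcal A}\partial_\beta F_2(z)\phi_\beta^z,$$
$$P_a(x)=T_z^{p-2}F^a(x)+g_a(x-z).$$
By (10), $P_a\in V$, and its component in $V_1$ is $g_a$.

For $\beta\in\mathcal A$ we have $\partial_\beta F_1(z)=0$. So only derivatives of $\phi_{\alpha'}^z$ of order less than $|\alpha'|=p-2$ enter $\partial_\beta F_2(z)$. Lemma 6 for $R_a$ gives
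$$|\partial_\beta F_2(z)|\lesssim\delta_au_a\qquad(\beta\in\mathcal A).\tag{16}$$

*Step 3: the network terms.* By construction $g_a=X\{J(z_a)\}\bar J_a$ for a matrix function $X$ that does not depend on $a$. It is formed from the entries of $J$ by sums, products, and inversion of matrices whose inverses are bounded. Hence $X\{J(z_a)\}$ is bounded, and differs from $X\{J(z_b)\}$ by $O\{|J(z_a)-J(z_b)|\}$. By (15), $|g_a-g_b|\lesssim\delta_a\xi_a$ for $b\sim a$, that is,
$$\nu_{p-1}(Q_b)|g_a-g_b|^2\lesssim\zeta_a.\tag{17}$$

*Step 4: the cost of the correction.* We have $F^a=F-\sum_{\alpha\in\mathcal A}l_\alpha\phi_\alpha$ with affine functions $l_\alpha$. By (14) and (16), $|l_\alpha|\lesssim1$ on $Q_a^*$ and $|\nabla l_\alpha|\lesssim u_a$. Thus $|\nabla^pF^a|\lesssim f+u_au$ on $Q_a^*$. Put $\mathcal E(R)=E_R(F;y)+\sum_\alpha E_R(\phi_\alpha;0)$, so that $\mathcal E(Q)\lesssim1$. Then
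$$\langle\nabla^pF^a\rangle_{q,Q_a^*}\lesssim\xi_a,\qquad E_R(F^a;y)\lesssim\mathcal E(R)+\zeta_a\quad(R\subset Q_a^*).\tag{18}$$

Let $G=F^a-P_a$. Its derivatives up to order $p-2$ vanish at $z$. By Leibniz's rule, the $\mu$-mean over $Q_a$ of $\nabla^{p-1}\{(x-z)^e\phi_{\alpha'}^z\}$ differs from $\nabla^{p-1}\omega_\alpha$ by $O(\delta_au_a+\operatorname{osc}_{Q_a^*}J)$. So by (15) and (16) the mean of $\nabla^{p-1}G$ over $Q_a$ is $O(\delta_a\xi_a)$.

Apply (3) to $G$ on $Q_a^*$, using (18). The vanishing derivatives at $z$ and the bound on the mean control the polynomial in (3). We obtain
$$\sup_{Q_a^*}|\nabla^jG|\lesssim\delta_a^{p-j}\xi_a\qquad(0\le j\le p-2).\tag{19}$$

*Step 5: the node terms.* By (19), $|G|_a^2\lesssim\zeta_a$. Using $F^a$ in (5) gives $M_a(y-P_a)\lesssim\mathcal E(Q_a)+\zeta_a$. Since $F^a$ is bounded on $Q_a$ and $\xi_a\ge1$, also $\int_{Q_a}P_a^2d\mu\lesssim\zeta_a$.

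For $b\sim a$ take $v=T_{z_b}^{p-2}G$. By (19), $|v|_b^2\lesssim\zeta_a$, and $|G-v|\lesssim\delta_{R_b}^{p-2}\delta_a^2\xi_a$ on $R_b$. Therefore
$$\theta_b|G-v|_{R_b}^2\lesssim\nu_{p-2}(Q_b)\delta_a^4\xi_a^2\lesssim\zeta_a.$$
With (5) and (18) this yields
$$L_b(y-P_a)\le\theta_b\{E_{R_b}(F^a;y)+|G-v|_{R_b}^2\}+|v|_b^2\lesssim\theta_b\mathcal E(R_b)+\zeta_a.$$

Adding these bounds and (17), we get
$$N(y)\lesssim\sum_a\{\zeta_a+\mathcal E(Q_a)+\theta_a\mathcal E(R_a)\}\lesssim1.$$
The last step uses (14), the bounded overlap of the $Q_a$, and (13) together with the disjointness of $\mathcal K$. □

### 3·6. *Proof of Theorem 1*

Let $\mu$ be Lebesgue measure and let $Q$ contain the design. Poincaré's inequality and the Sobolev extension theorem for a cube give
$$B(y)\asymp\min_{P\in\mathcal P}M_Q(y-P).$$
By Proposition 1 and (2), $\Gamma\le B\le C\Gamma$ with $\Gamma\in\mathcal C_{m+1}$, where $m$ and $C$ depend only on $p$ and $d$. For distinct design points let the weights tend to infinity. The forms $\Gamma$ are bounded by $\Omega$ and the cone is closed, so a limit point serves for $\Omega$.

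It remains to reduce the number of terms. Batson, Spielman & Srivastava (2012, Theorem 3.1) show that for any sum $\Gamma=\sum d_jd_j'$ on $\mathbb R^n$ there are $s_j\ge0$, at most $4n$ of them nonzero, with $\Gamma\le\sum s_jd_jd_j'\le9\Gamma$. Its use in extension problems was suggested by Fefferman et al. (2014). Take the nonzero vectors $s_j^{1/2}d_j'/3$ as the rows of $D$. □

## 4. SOME GENERALIZATIONS

### 4·1. *Matérn covariances and fractional smoothness*

Consider a stationary random field on $\mathbb R^d$ with spectral density proportional to $(\varrho^2+|\xi|^2)^{-s}$, where $\varrho>0$ and $s>d/2$. This is the Matérn field with smoothness parameter $s-d/2$. Let $K$ now denote its covariance matrix at the design points.

**THEOREM 3.** *Let $d\le2$ and let $s>d/2$ be real, or let $d=3$ and let $s\ge2$ be an integer. There are $m$ and $C$, depending only on $s$ and $d$, with the following property. For every design, every $\varrho$, and every diagonal $\Sigma\ge0$ with $K+\Sigma$ nonsingular, there is a matrix $D$ with at most $4n$ rows, each a difference of order $m$, such that*
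$$D'D\le(K+\Sigma)^{-1}\le C\,D'D.$$

*Proof.* A Matérn field on the line is the restriction of a planar one with exponent $s+\frac12$, so assume $d\ge2$. By a limit argument as in § 3·6 we may assume $\Sigma=\operatorname{diag}(1/w_i)$. After rescaling, $\varrho=1$ and the covariance is the reproducing kernel of $H^s(\mathbb R^d)$. Then
$$y'(K+\Sigma)^{-1}y=\min_F\Big[\|F\|_{H^s}^2+\sum_iw_i\{y_i-F(x_i)\}^2\Big].$$
We claim that this is equivalent, for a suitable $p$ and $\mu$ as in § 3·2, to
$$\min_G\Big[\int(|\nabla^pG|^2+G^2)\,d\mu+\sum_iw_i\{y_i-G(x_i)\}^2\Big].\tag{20}$$
For integer $s$ take $p=s$ and Lebesgue measure.

Otherwise $d=2$. Put $p=\lceil s\rceil\ge2$ and $\lambda=2(p-s)-1\in(-1,1)$. Place the design in the plane $t=0$ of $\mathbb R^3$, and let $d\mu=|t|^\lambda dx$. Let $\hat G$ be the Fourier transform of $G$ in the first two coordinates. By (4), the integral in (20) also controls the intermediate derivatives, and so is equivalent to
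$$\iint\sum_{j=0}^p(1+|\xi|^2)^{p-j}\Big|\frac{\partial^j\hat G}{\partial t^j}(\xi,t)\Big|^2|t|^\lambda\,dt\,d\xi.$$
For fixed $\xi$, rescale $t$ by $(1+|\xi|^2)^{1/2}$. The least inner integral with given $\hat G(\xi,0)$ is then seen to be $c_0(1+|\xi|^2)^s|\hat G(\xi,0)|^2$. Here $0<c_0<\infty$, because $|t|^\lambda$ and $|t|^{-\lambda}$ are locally integrable. This proves the claim.

Cover the space by the unit cubes centred on the lattice of spacing $\frac12$. The proof of Lemma 3 shows that (20) is equivalent to the sum of their forms $M_Q(y)$, of which finitely many are nonzero. The sum is sparse by Proposition 1, and the number of rows is reduced as in § 3·6. □

Thus every such covariance matrix has a preconditioner with $O(n)$ nonzero entries that leaves a bounded condition number, however the points are clustered. Also, Theorem 2(i) holds for the kriging smoother $S=K(K+w^{-1}I)^{-1}$, since $I-S$ is proportional to $(K+w^{-1}I)^{-1}$.

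### 4·2. *Random designs and multiple measurements*

The constants do not depend on the design. The results therefore hold conditionally for any random design independent of the errors, with no assumption on its distribution.

Section 3 does not require distinct points, except in the passage to $\Omega$. So the statement about $B$ in Theorem 1, as well as Theorems 2(i) and 3, covers multiple measurements.

### 4·3. *Constants and higher dimensions*

The proof establishes existence. Lemma 5 uses compactness and gives no numerical value for $C$. The order $m$ is multiplied at each step of the induction, and is presumably far larger than necessary. We have not given a fast algorithm for $D$.

Dimensions $d\ge4$, and noninteger $s$ for $d=3$, are not settled here. Under our assumptions only the derivatives of one order below the smoothness index can be unbounded, and they form a network with scalar conductances. In the remaining cases there are at least two such orders. Their conductances scale differently, so Lemma 1 does not apply.
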